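# A short proof of local superlinear convergence for the dynamical Broyden rank reduction method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouarit, Souissi and Ziani proved that the dynamical Broyden rank reduction method converges superlinearly under the classical assumptions, provided that the initial point and matrix are close to the root and its Jacobian, and that each truncation is bounded by a fixed multiple of the step length. We give a short, self-contained proof of this theorem. It rests on one inequality: at each iteration, a nonnegative potential decreases by at least a fixed multiple of the squared ratio of successive errors. No bounded deterioration theorem, two-point mean value estimate or Dennis–Moré criterion is needed.

**Keywords:** Nonlinear systems of equations; limited memory Broyden method; rank reduction; superlinear convergence; potential function

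**AMS Classification 2010:** 65H10; 90C53

## 1. Introduction

We are concerned with the system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

under the classical assumptions (CA):

- $F$ is of class $C^1$ on an open convex set $\mathcal D$ containing a root $x_*$;
- the matrix $J=F'(x_*)$ is nonsingular;
- for some $\gamma\ge 0$, we have $\|F'(x)-J\|\le\gamma\|x-x_*\|$ for all $x$ near $x_*$.

Here $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

Broyden's method, see [1], replaces the Jacobian in Newton's iteration by a matrix $B_k$ and takes the step

$$B_ks_k=-F(x_k),\qquad x_{k+1}=x_k+s_k. \tag{2}$$

It then corrects $B_k$ by a rank-one matrix. Its local superlinear convergence was established in [2]. For large systems, the Broyden rank reduction method of [3] stores at most $p$ corrections and frees memory by discarding the smallest singular value of $B_k-B_0$; see also [4]. The dynamical Broyden rank reduction (DBRR) method of Ouarit, Souissi and Ziani [5] discards all singular values below a relative threshold. Theorem 1 of [5] states that local superlinear convergence survives when the discarded matrix is $O(\|s_k\|)$. Conditions of this kind also appear in the earlier work on rank reduction.

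The proof in [5] follows the classical route of [2] and [6, Chapter 8]. A two-point mean value estimate gives bounded deterioration of $B_k$, and a general theorem turns this into linear convergence. A projection lemma and a summation then verify the Dennis–Moré condition, and the criterion of [7] concludes. For Broyden's method without truncation, Lin, Ye and Zhang [8] give a direct analysis with explicit rates, which is the closest to ours. It still has two stages, the first for linear convergence and the second for the superlinear rate.

We prove the theorem of [5] in one stage. The idea is that, up to small terms, the *next error* $x_{k+1}-x_*$ determines both the correction to the scaled matrix $J^{-1}B_k$ and the error of that matrix along the step, with opposite signs. Expanding a square then shows that the squared matrix error drops by essentially the squared convergence ratio.

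Several ingredients are known. The decrease of the squared Frobenius error on linear problems is classical, see [9, 10]. The scaled error $J^{-1}B_k-I$ is used in [8]. Adding a multiple of the iterate error to a matrix error is a familiar device, used for greedy quasi-Newton methods in [11]. Our contribution is the argument that combines them into inequality (7) below.

Section 2 recalls the method and gives the proof. Section 3 draws some consequences and compares the proof with the earlier ones.

## 2. The proposed proof

We first recall the method of [5].

**Algorithm 1 (DBRR).** *Choose $x_0$, $B_0$, a memory size $p$ and a threshold $\varepsilon>0$. Start with $m=0$. For $k=0,1,\dots$, as long as $F(x_k)\ne0$:*

1. *Compute $s_k$ and $x_{k+1}$ from (2), and put $y_k=F(x_{k+1})-F(x_k)$.*
2. *If $m<p$, put $R_k=0$. If $m=p$, write the singular value decomposition $B_k-B_0=\sum_{i=1}^p\sigma_ia_ib_i^T$ with $\sigma_1\ge\dots\ge\sigma_p$. Let $q$ be the least index in $\{1,\dots,p-1\}$ with $\sigma_{q+1}<\varepsilon\sigma_1$, or $q=p-1$ if there is none. Put $R_k=\sum_{i>q}\sigma_ia_ib_i^T$ and $m=q$.*
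3. *With $\tilde B_k=B_k-R_k$, put $B_{k+1}=\tilde B_k+(y_k-\tilde B_ks_k)s_k^T/\|s_k\|^2$, and increase $m$ by one.*

Since $y_k-B_ks_k=F(x_{k+1})$, the update can be written

$$B_{k+1}=B_k+\frac{F(x_{k+1})s_k^T}{\|s_k\|^2}-R_k\Big(I-\frac{s_ks_k^T}{\|s_k\|^2}\Big). \tag{3}$$

This is formula (7) of [5]. We now state Theorem 1 of [5], spelling out "local" in the sense of [2], on which the proof in [5] relies.

**Theorem 1.** *Assume (CA) and let $\alpha\ge0$. There is $\delta>0$ with the following property. Suppose that $\|x_0-x_*\|\le\delta$, that $\|B_0-J\|\le\delta$, and that*

$$\|R_k\|\le\alpha\|s_k\| \tag{4}$$

*at every iteration performed. Then Algorithm 1 is well defined, and it either reaches $x_*$ in finitely many steps or converges to $x_*$ with*

$$\sum_{k=0}^\infty\left(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\right)^2<\infty .$$

*In particular, the convergence is q-superlinear.*

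The assumption $s_k\neq0$ made in [5] only excludes the first alternative.

**Proof.** Write

$$e_k=x_k-x_*,\qquad r_k=\|e_k\|,\qquad E_k=J^{-1}B_k-I,\qquad g(x)=J^{-1}F(x)-(x-x_*).$$

By (CA), $g(x_*)=0$ and $\|g'(x)\|\le\gamma\|J^{-1}\|\,\|x-x_*\|$ near $x_*$. Integrating along the segment from $x_*$ to $x$, we can fix $M>\sqrt n\,\alpha\|J^{-1}\|$ so large that

$$x\in\mathcal D\quad\text{and}\quad\|g(x)\|\le M\|x-x_*\|^2\qquad\text{whenever }\|x-x_*\|\le 1/M. \tag{5}$$

Define the potential

$$V_k=\|E_k\|_F^2+20Mr_k, \tag{6}$$

and take $\delta$ small enough that $V_0\le\frac1{16}$. We claim that if $V_k\le\frac1{16}$ and $r_k>0$, then iteration $k$ is well defined and

$$V_{k+1}\le V_k-\frac49\Big(\frac{r_{k+1}}{r_k}\Big)^2. \tag{7}$$

The claim implies the theorem. Indeed, $V_k\le\frac1{16}$ persists by induction, and summing (7) gives $\sum_k(r_{k+1}/r_k)^2\le\frac94V_0$. If the run is infinite, then $r_{k+1}/r_k\to0$, and hence also $r_k\to0$.

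To prove the claim, note that $\|E_k\|\le\|E_k\|_F\le\frac14$ and $Mr_k\le\frac18$. Thus $B_k=J(I+E_k)$ is nonsingular, and multiplying (2) by $J^{-1}$ gives

$$E_ks_k+e_{k+1}=-g(x_k). \tag{8}$$

As $s_k=e_{k+1}-e_k$, this yields $r_{k+1}\le\frac14(r_k+r_{k+1})+\frac18r_k$. Therefore

$$r_{k+1}\le\tfrac12r_k\le\|s_k\|\le\tfrac32r_k. \tag{9}$$

In particular, $s_k\ne0$ and (5) applies to $x_{k+1}$.

Put $u=s_k/\|s_k\|$ and $v=e_{k+1}/\|s_k\|$, so that $\frac23\,r_{k+1}/r_k\le\|v\|\le1$. Multiplying (3) by $J^{-1}$ gives

$$E_{k+1}=E_k+vu^T+W,\qquad W=\frac{g(x_{k+1})u^T}{\|s_k\|}-J^{-1}R_k(I-uu^T).$$

By (4), (5), (8) and (9), together with $\|I-uu^T\|\le1$ and $\|\cdot\|_F\le\sqrt n\,\|\cdot\|$,

$$\|E_ku+v\|\le\frac{Mr_k^2}{\|s_k\|}\le2Mr_k,\qquad \|W\|_F\le\frac{Mr_{k+1}^2}{\|s_k\|}+M\|s_k\|\le2Mr_k.$$

Now expand the square:

$$\|E_k+vu^T\|_F^2=\|E_k\|_F^2-\|v\|^2+2v^T(E_ku+v)\le\|E_k\|_F^2-\|v\|^2+4Mr_k.$$

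Since $\|E_k+vu^T\|_F\le\frac54$ and $\|W\|_F\le\frac14$, adding $W$ increases this squared norm by at most $(\frac52+\frac14)\|W\|_F\le6Mr_k$. Hence

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|v\|^2+10Mr_k.$$

Adding $20Mr_{k+1}\le10Mr_k$ gives $V_{k+1}\le V_k-\|v\|^2$, which implies (7). $\square$

## 3. Consequences and comparison

### An explicit rate

**Corollary 1.** *Assume (CA) and (4), let $M$ and $V_0$ be as in the proof above, and suppose that $V_0\le\frac1{16}$. Then every iterate with $k\ge1$ satisfies*

$$\|x_k-x_*\|\le\Big(\frac{9V_0}{4k}\Big)^{k/2}\|x_0-x_*\|.$$

**Proof.** By the arithmetic–geometric mean inequality and (7),

$$\Big(\frac{r_k}{r_0}\Big)^{2/k}\le\frac1k\sum_{j=0}^{k-1}\Big(\frac{r_{j+1}}{r_j}\Big)^2\le\frac{9V_0}{4k}.\qquad\square$$

For Broyden's method without truncation, a rate of this form is proved in [8], and for linear systems it goes back to [9]. Square summability of the error ratios is also not new, being implicit in the summation of the classical proof; see also [12].

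### The role of the hypotheses

The proof uses nothing about $R_k$ except (4). It therefore covers every truncation rule satisfying (4), including Broyden's method itself, where $R_k=0$. As in [5], condition (4) is a hypothesis on the run, and we do not claim that the threshold rule enforces it.

Smoothness enters only through (5). Thus Theorem 1 remains true if (CA) is replaced by

$$F(x)=J(x-x_*)+O(\|x-x_*\|^2)\quad\text{as }x\to x_*,\qquad J\text{ nonsingular}.$$

An example is $F(x)=x+x^2\sin(x^{-2})$ with $F(0)=0$. Its derivative is unbounded near the root, so the two-point estimate of the classical proof fails for it.

The requirement that $B_0$ be close to $J$ cannot be dropped. Let $F(x)=Ax$, where $A$ is the rotation of the plane through a right angle, and let $B_0=I$. For any $x_0\ne0$ we have $x_1\neq 0$ and $B_1=I+(A-I)uu^T$, where $u=s_0/\|s_0\|$. Then $\det B_1=u^TAu=0$, and the method breaks down.

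### Comparison with earlier proofs

The classical proof in [5, 6] rests on four auxiliary results. The table shows why none of them is needed here.

| Auxiliary result | Why it is not needed |
|---|---|
| Two-point estimate for $y_k-Js_k$ (Lemma 1 of [5]) | Since $\lVert s_k\rVert\ge r_k/2$, the Taylor bound (5) at the root suffices. |
| Bounded deterioration theorem of [2] | Monotonicity of $V_k$ keeps both $x_k$ and $B_k$ in the required neighbourhood. |
| Frobenius projection inequality (Lemma 2 of [5]) | We only expand a square. |
| Dennis–Moré criterion [7] | The quantity that telescopes is already the squared error ratio. |

The analysis in [8] works with Jacobians averaged along the steps. Its Lemma 1 proves linear convergence and a uniform bound on the matrix error, under two coupled conditions on the initial data. Its Lemma 2 then derives the superlinear rate for a further quantity, the scaled residual. Our proof has one smallness condition and one induction hypothesis, and it needs neither averaged Jacobians nor a separate estimate of the residual. It also allows the truncations $R_k$, which [8] does not treat. On the other hand, we have not tried to optimize the constants.

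## 4. Conclusion

Under the classical assumptions, for accurate initial data and truncations satisfying (4), the local superlinear convergence of the DBRR method follows from the single inequality (7). The same inequality shows that the iteration is well defined and gives an explicit rate. The proof uses only Taylor's estimate at the root and elementary properties of matrix norms.

## References

[1] Broyden, C. G. (1965). A class of methods for solving nonlinear simultaneous equations. *Mathematics of Computation*, 19, 577–593.

[2] Broyden, C. G., Dennis, J. E. and Moré, J. J. (1973). On the local and superlinear convergence of quasi-Newton methods. *Journal of the Institute of Mathematics and its Applications*, 12, 223–245.

[3] Van de Rotten, B. and Verduyn Lunel, S. M. (2003). A limited memory Broyden method to solve high-dimensional systems of nonlinear equations. Technical Report MI 2003-06, Mathematical Institute, University of Leiden.

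[4] Ziani, M. and Guyomarc'h, F. (2008). An autoadaptative limited memory Broyden's method to solve systems of nonlinear equations. *Applied Mathematics and Computation*, 205, 202–211.

[5] Ouarit, M., Souissi, A. and Ziani, M. (2019). A new Broyden rank reduction method to solve large systems of nonlinear equations. *An International Journal of Optimization and Control: Theories & Applications*, 9(2), 176–185.

[6] Dennis, J. E. and Schnabel, R. B. (1983). *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*. Prentice-Hall.

[7] Dennis, J. E. and Moré, J. J. (1974). A characterization of superlinear convergence and its application to quasi-Newton methods. *Mathematics of Computation*, 28, 549–560.

[8] Lin, D., Ye, H. and Zhang, Z. (2021). Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv:2109.01974.

[9] Broyden, C. G. (1970). The convergence of single-rank quasi-Newton methods. *Mathematics of Computation*, 24, 365–382.

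[10] Moré, J. J. and Trangenstein, J. A. (1976). On the global convergence of Broyden's method. *Mathematics of Computation*, 30, 523–540.

[11] Rodomanov, A. and Nesterov, Y. (2021). Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM Journal on Optimization*, 31, 785–811.

[12] Mannel, F. On the convergence of the Broyden-like method and the Broyden-like matrices. Preprint, University of Graz.
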